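# QUADRATIC OPTIMIZATION OVER THE COMMON FIXED POINTS OF MANY NONEXPANSIVE MAPPINGS WITH FEWER EVALUATIONS

Claude

*Autonomous unpublished manuscript*

Rhoades' iteration for minimizing a strongly convex quadratic functional over the common fixed points of $N$ nonexpansive mappings of a Hilbert space evaluates every mapping at every step. For normalized problems in infinite dimensions, any scheme of that kind needs order $N\varepsilon^{-2}$ evaluations, in the worst case, to bring all $N$ residuals below $\varepsilon$. We give a randomized scheme which converges strongly to the same minimizer with probability one, and which needs only $O(N\varepsilon^{-2/3}\log N+\varepsilon^{-2}\sqrt{N\log N})$ evaluations in expectation. Neither commutativity nor an error bound is assumed. If $N\ge\varepsilon^{-c}$ for a fixed $c>8/3$, the count can be reduced to $O(N\varepsilon^{-2/3})$, and we prove that this order is optimal.

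In convex feasibility, best approximation, and signal recovery, the constraints are often known only through nonexpansive maps which fix the feasible points. When there are many constraints, it is natural to measure the cost of a method by the number of times that these maps are evaluated.

Let $\mathcal H$ be a real Hilbert space, and let $T_1,\dots,T_N$, $N\ge2$, be nonexpansive self-maps of $\mathcal H$ with $F:=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Let $b\in\mathcal H$, and let $A$ be a bounded selfadjoint operator with $\langle Ax,x\rangle\ge\mu\|x\|^2$ for some $\mu>0$. The function

$$\Theta(u):=\tfrac12\langle Au,u\rangle-\langle b,u\rangle\tag{1}$$

has a unique minimizer $u^*$ over $F$, characterized by

$$\langle Au^*-b,p-u^*\rangle\ge0\quad\forall p\in F.\tag{2}$$

Yamada et al. [19] approximated $u^*$ under a commutativity-type hypothesis. Rhoades [14] dispensed with that hypothesis by using the iteration

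$$u_{n+1}=\lambda_nb+(I-\lambda_nA)W_nu_n,\tag{3}$$

where $\|I-A\|<1$ and $W_n$ is the nested combination of $T_1,\dots,T_N$ due to Atsushiba and Takahashi [2]. His theorem asserts strong convergence when $\lambda_n\in[0,1]$, $\lambda_n\to0$, $\sum\lambda_n=\infty$, and both $\{\lambda_n\}$ and the weights in $W_n$ have bounded variation. The variation conditions have since been weakened or removed for related schemes. (See, e.g., [16, 20].) Rates are known for one mapping [10], and for families which satisfy an error bound [3, 16].

To compare methods without an error bound, set

$$r(x):=\max_i\|x-T_ix\|,\qquad \Phi:=\frac2\mu\Theta,\qquad R^2:=\Phi(u^*)-\Phi(A^{-1}b).\tag{4}$$

If $A=I$ and $\mu=1$, then $R=d(b,F)$. The outer approximation method of Haugazeau [8] and Combettes [7], applied to a most violated constraint, reaches $r(x)\le\varepsilon$ with $O(N\rho^2)$ evaluations, where $\rho=R/\varepsilon\ge1$. We know of no better bound for general nonexpansive maps. We will see that (3) cannot improve on it, whatever parameters are used.

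More is known when the $T_i$ are metric projections, because $r$ is then convex. Carmon et al. [4] and Asi et al. [1] minimize a maximum of $N$ convex Lipschitz functions with $N\rho^{2/3}+\rho^2$ evaluations, up to logarithmic factors. For nonexpansive maps, however, the residual can be far from convex. For example, $T(s,t)=(s\cos\varphi,(1-|s|)\sin\varphi)$ is nonexpansive on $\mathbb R^2$. For small $\varphi>0$ it moves the points $(\pm1,0)$ by about $\varphi^2/2$, but it moves their midpoint by about $\varphi$.

In this paper we improve the bound $N\rho^2$ for all nonexpansive families. The argument needs only that each $T_i$ is a *$\Lambda$-Lipschitz pseudocontraction*, that is, $T_i$ is Lipschitz with constant $\Lambda\ge1$ and $I-T_i$ is monotone. Nonexpansive maps have this property with $\Lambda=1$.

Several of our tools are known. We use the outer approximations of [7, 8], separation by an extragradient step [9, 15], reweighted sampling of constraints [5, 6], averaging for monotone operators [11], and the online gradient step of [21]. We add two devices. First, each mapping is tested at a point displaced toward its own running guess of the output, which compensates for the lack of convexity. Second, in the analysis, each failed test is replaced by a successful one at a nearby iterate, which produces the exponent $2/3$.

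The scheme is as follows. Put $G_i:=(I-T_i)/(4\Lambda)$, so that $G_i$ is monotone and $\frac12$-Lipschitz. Define

$$K(y):=\{x:\langle Ay-b,x-y\rangle\ge0\},\tag{5}$$

and call $y$ *admissible* if $F\subset K(y)$. Fix $\varepsilon>0$ and an integer $L\ge1$, and set $\eta:=\varepsilon/(48\Lambda)$ and $\beta:=\mathrm eN^{1/L}$.

The computation is divided into *stages*. A stage has an integer parameter $k\ge4$ and an admissible starting point $y_0$. Its constants are

$$\sigma:=k^3\eta,\qquad\tau:=\frac\eta k,\qquad\theta:=\frac\tau\sigma,\qquad\delta:=\frac1{3\beta k^2}.\tag{6}$$

Let $\Omega$ be the closed ball with center $y_0$ and radius $2\sigma$, and let $P_\Omega$ be the projection onto it. The stage maintains a point $y$, weights $w_i$, and guesses $a_i\in\Omega$. Initially $y=y_0$, $w_i=1$, and $a_i=y_0$. To *test* $T_i$ is to compute

$$\begin{gathered}s_i=\frac{y+\theta a_i}{1+\theta},\qquad z_i=s_i-G_is_i,\qquad g_i=G_iz_i,\\ S_i=\{x:\langle g_i,x-z_i\rangle\le0\},\qquad \ell_i=\min\Big\{1,\frac{d(y,S_i)^2}{\tau^2}\Big\}.\end{gathered}\tag{7}$$

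A test takes two evaluations of $T_i$. The stage repeats a *step* consisting of two parts.

(i) With probability $1/N$, test all the mappings. If this is done and $\sum w_i\ell_i\le\delta\sum w_i$, record $y$ as the next of the points $y_1,y_2,\dots$, say $y_j$, and multiply each $w_i$ by $\beta^{\ell_i}$. Call $j$ *regular* if

$$j>L\quad\text{and}\quad\Phi(y_j)-\Phi(y_{j-L})\le k^4\eta^2.\tag{8}$$

If the index just recorded is regular, replace $a_i$ by $P_\Omega(a_i-g_i/(2\theta))$ for every $i$ with $\ell_i<1$.

(ii) If no point was recorded in (i), draw an index $i$ with probability proportional to $w_i$, and test $T_i$. Replace $y$ by the minimizer of $\Theta$ over the intersection of $S_i$, $K(y)$, $K(y_0)$, and the sets $K(y_j)$ of the last $L$ recorded points (all of them, if there are fewer).

The stage is *abandoned* as soon as $\Phi(y)>\Phi(y_0)+\sigma^2$. It *succeeds* as soon as $3Lk^2$ points have been recorded. In that case the computation stops, and its output $x(\varepsilon)$ is the mean of the $y_j$ with $j$ regular.

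The first stage has $k=4$ and $y_0=A^{-1}b$. After an abandoned stage, the next one starts from the current $y$. Its parameter is $2k$ if $\beta k^8<LN$, and $k$ otherwise. Thus $R$ need not be known, and each subproblem has at most $L+3$ linear constraints.

We write $C$ for absolute constants, and

$$Q(\rho):=LN\big(1+\rho^{2/3}\big)+L^{1/2}N^{1/2+1/(2L)}\rho^2.\tag{9}$$

**Theorem 1.** *Let $T_i:\mathcal H\to\mathcal H$ $(i=1,\dots,N)$ be nonexpansive, with $\Lambda=1$, or more generally $\Lambda$-Lipschitz pseudocontractions, and let $F\neq\emptyset$. Then, for each $\varepsilon>0$, the scheme stops with probability one, and*

(a) *$r(x(\varepsilon))\le\varepsilon$;*

(b) *$x(\varepsilon)$ is admissible, and $\Theta(x(\varepsilon))\le\Theta(u^*)$;*

(c) *the expected total number of evaluations of the $T_i$ is at most $CQ(\Lambda R/\varepsilon)$.*

*If $\varepsilon_n\to0$, then, with probability one, $\{x(\varepsilon_n)\}$ converges strongly to $u^*$.*

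For $\rho\ge1$, the choice $L=\lceil\log N\rceil$ gives

$$Q(\rho)\le C\big(\rho^{2/3}N\log N+\rho^2\sqrt{N\log N}\big).\tag{10}$$

If $N\ge\rho^c$ with $c>8/3$, then any fixed $L$ with $c(1-1/L)\ge8/3$ gives $Q(\rho)\le3LN\rho^{2/3}$. Already for $L=2$ we have $Q(\rho)=o(N\rho^2)$ whenever $N$ and $\rho$ both tend to infinity.

*Proof.* We use two standard facts about a continuous monotone map $G$ on $\mathcal H$. Its zero set is closed and convex. Moreover, if $x_n\rightharpoonup x$ and $Gx_n\to0$, then $Gx=0$.

Expanding $\Theta$ about $y$ gives

$$\|x-y\|^2\le\Phi(x)-\Phi(y)\quad\forall x\in K(y).\tag{11}$$

The minimizer of $\Theta$ over any closed convex set containing $F$ is admissible. By monotonicity, $F\subset S_i$ in every test. Hence, by induction, all the points $y$ are well defined and admissible. By (11), $\Phi(y)$ never decreases and never exceeds $\Phi(u^*)$. Its total increase is therefore at most $R^2$.

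Within a stage, $y$ always belongs to $K(y_0)$ and to the sets $K(y_j)$ of the last $L$ recorded points. In particular, $\|y-y_0\|\le\sigma$ whenever a test is made.

We will first estimate the quantities in a single test. Omit the index $i$, and put $\gamma=d(y,S)$. From (7),

$$s\in\Omega,\qquad y-s=\theta(s-a),\qquad\|y-s\|\le\theta\|y-a\|\le3\tau.\tag{12}$$

Since $s-z=Gs$ and $\|g-Gs\|\le\frac12\|Gs\|$,

$$\|s-z\|\le2\|g\|,\qquad\langle g,s-z\rangle\ge\tfrac12\|g\|^2.\tag{13}$$

Therefore,

$$\gamma\|g\|\ge\langle g,y-z\rangle\ge\langle g,y-s\rangle+\tfrac12\|g\|^2=\theta\langle g,s-a\rangle+\tfrac12\|g\|^2.\tag{14}$$

If $\ell<1$, then $\gamma<\tau$, and (12)–(14) yield

$$\|g\|\le8\tau,\qquad\|z-y\|\le19\tau.\tag{15}$$

Now consider a stage which succeeds, and put $M=3Lk^2$. We have

$$\sum_{j=L+1}^M\big(\Phi(y_j)-\Phi(y_{j-L})\big)\le L\sigma^2=Lk^6\eta^2.\tag{16}$$

Thus at most $Lk^2$ indices $j>L$ violate (8). The number $m$ of regular indices consequently satisfies

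$$m\ge M-L-Lk^2\ge Lk^2.\tag{17}$$

For each $p\in F$, the function $y\mapsto\langle Ay-b,p-y\rangle$ is concave. Hence a mean of admissible points is admissible, and (b) follows from (11).

To prove (a), observe that $\beta^\ell\le1+\beta\ell$ for $0\le\ell\le1$. Each recording therefore multiplies $\sum w_i$ by at most $1+\beta\delta$. At the end of the stage,

$$\sum_iw_i\le N\mathrm e^{\beta\delta M}=N\mathrm e^L=\beta^L.\tag{18}$$

Fix $i$ and write $G=G_i$. For the remainder of the proof of (a), let $a_j,s_j,z_j,g_j,\gamma_j,\ell_j$ denote the quantities in the test of this one mapping at the time when $y_j$ was recorded. From (18),

$$\sum_{j=1}^M\ell_j\le L.\tag{19}$$

Call $j$ *good* if $\ell_j<1$. At most $L$ indices are not good, and the sum of $\gamma_j^2$ over the good indices is at most $L\tau^2$.

For each regular $j$, one of the $L+1$ indices $j-L,\dots,j$ is good. Let $j'$ be the largest such index. Then $j'=j$ with at most $L$ exceptions. Since $y_j\in K(y_{j'})$, (8) and (11) give $\|y_j-y_{j'}\|\le k^2\eta$. Set

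$$\bar z:=\frac1m\sum_{j\text{ regular}}z_{j'}.$$

Using (15), (17), and $k\ge4$,

$$\|\bar z-x(\varepsilon)\|\le19\tau+\frac{Lk^2\eta}m\le6\eta.\tag{20}$$

Let $x\in\Omega$. If $j$ is regular and good, the guess $a_j$ is replaced by $a_j^+=P_\Omega(a_j-g_j/(2\theta))$. Since $P_\Omega$ is nonexpansive,

$$\langle g_j,a_j-x\rangle\le\theta\big(\|a_j-x\|^2-\|a_j^+-x\|^2\big)+\frac{\|g_j\|^2}{4\theta}.\tag{21}$$

Combine this with (13), (14), and the inequality $\gamma t-t^2/4\le\gamma^2$. We obtain

$$\begin{aligned}\langle g_j,z_j-x\rangle&\le\langle g_j,s_j-a_j\rangle+\langle g_j,a_j-x\rangle\\&\le\frac{\gamma_j^2}\theta+\theta\big(\|a_j-x\|^2-\|a_j^+-x\|^2\big).\end{aligned}\tag{22}$$

The guess changes at no other time, so the last terms telescope:

$$\sum_{j\text{ regular and good}}\langle g_j,z_j-x\rangle\le\frac{L\tau^2}\theta+4\theta\sigma^2\le5L\tau\sigma.\tag{23}$$

For each of the other regular indices, of which there are at most $L$, (12), (13), and (15) give

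$$\langle g_{j'},z_{j'}-x\rangle\le\langle g_{j'},s_{j'}-x\rangle\le32\tau\sigma.\tag{24}$$

Since $G$ is monotone and $\tau\sigma=k^2\eta^2$, it follows from (17), (23), and (24) that

$$\langle Gx,\bar z-x\rangle\le\frac1m\sum_{j\text{ regular}}\langle g_{j'},z_{j'}-x\rangle\le37\eta^2\quad\forall x\in\Omega.\tag{25}$$

If $G\bar z\ne0$, take $x=\bar z-8\eta\,G\bar z/\|G\bar z\|$. By (20), $\|x-y_0\|\le\sigma+14\eta\le2\sigma$, so $x\in\Omega$. As $G$ is $\frac12$-Lipschitz, (25) gives

$$8\eta\big(\|G\bar z\|-4\eta\big)\le37\eta^2.\tag{26}$$

Thus $\|G\bar z\|\le9\eta$ in all cases. By (20), $\|Gx(\varepsilon)\|\le12\eta$, that is, $\|x(\varepsilon)-T_ix(\varepsilon)\|\le\varepsilon$. Since $i$ was arbitrary, (a) holds.

We next count the steps of an arbitrary stage, conditionally on everything that precedes it. The number $\bar\ell=\sum w_i\ell_i/\sum w_i$ is determined at the beginning of each step, whether or not it is computed. Let $n_1$ be the number of steps with $\bar\ell\le\delta$, and $n_2$ the number with $\bar\ell>\delta$.

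A step of the first kind records a point with conditional probability $1/N$. At most $M$ points are recorded, so $\mathbb En_1\le NM$.

A step of the second kind always carries out (ii), and the value $\ell_i$ at the index drawn has conditional mean $\bar\ell>\delta$. The new point lies in $S_i\cap K(y)$, so, by (11), $\Phi(y)$ increases by at least $\tau^2\ell_i$. The stage is abandoned once the total increase exceeds $\sigma^2$. Hence the values $\ell_i$ drawn in the stage have sum at most $\sigma^2/\tau^2+1$, and $\delta\,\mathbb En_2\le k^8+1$. Therefore,

$$\mathbb E(n_1+n_2)\le3LNk^2+6\beta k^{10}.\tag{27}$$

The rule for choosing $k$, together with $\beta\le\mathrm eN$, ensures that $\beta k^8\le CLN$. Each step uses at most four evaluations in conditional expectation. Thus a stage ends with probability one, and its expected cost is at most $CLNk^2$.

Put $t=R/\eta=48\Lambda R/\varepsilon$. An abandoned stage increases $\Phi(y)$ by more than $k^6\eta^2$. Hence the sum of $k^6$ over the abandoned stages is at most $t^2$, and some stage succeeds.

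Every parameter used is a power of $2$ not exceeding $\max\{4,2t^{1/3}\}$. The stages in which a parameter is used for the first time therefore have total expected cost at most $CLN(1+t^{2/3})$. Only one parameter $k_*$ can be repeated, and it satisfies $\beta k_*^8\ge LN$. It is repeated at most $t^2/k_*^6$ times, at an expected cost of at most

$$CLN\frac{t^2}{k_*^4}\le C\sqrt{\beta LN}\,t^2.\tag{28}$$

This proves (c).

Finally, admissibility of $x=x(\varepsilon_n)$ gives

$$\mu\|x-u^*\|^2\le\langle A(x-u^*),x-u^*\rangle\le\langle b-Au^*,x-u^*\rangle.\tag{29}$$

Thus $\{x(\varepsilon_n)\}$ is bounded. By (a), its weak cluster points lie in $F$. By (2), the right side of (29) has nonpositive upper limit, and so $x(\varepsilon_n)\to u^*$. □

The subproblems in (ii) involve $A^{-1}$. If only products with $A$ are available, the scheme can take the place of $W_n$ in (3). Given $\varepsilon_n>0$, let $V_nu$ be its output for the data $A=I$, $\mu=1$, $b=u$, $\varepsilon=\varepsilon_n$, using fresh random choices. With the original $A$ and $b$, define

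$$v_n=V_nu_n,\qquad u_{n+1}=\lambda_nb+(I-\lambda_nA)v_n.\tag{30}$$

**Theorem 2.** *Let the $T_i$ be as in Theorem 1, and let $B:=I-A$ satisfy $\|B\|<1$. Assume that $0\le\lambda_n\le1$, $\sum\lambda_n=\infty$, and $\varepsilon_n\to0$. For $u_0\in\mathcal H$, put*

$$D:=\max\Big\{\varepsilon_0,\ \|u_0-u^*\|,\ \frac{\|b-Au^*\|}{1-\|B\|}\Big\}.$$

*Then, with probability one, $r(v_n)\le\varepsilon_n$ for all $n$, and $\{v_n\}$ converges strongly to $u^*$. So does $\{u_n\}$ if $\lambda_n\to0$. If $\varepsilon_n=2^{-n}\varepsilon_0$, the expected number of evaluations used to compute $v_0,\dots,v_n$ is at most $CQ(\Lambda D/\varepsilon_n)$.*

*Proof.* Theorem 1(a) gives $r(v_n)\le\varepsilon_n$. Admissibility now reads $\langle v_n-u_n,p-v_n\rangle\ge0$ for all $p\in F$. Hence

$$\|v_n-u^*\|^2\le\langle u_n-u^*,v_n-u^*\rangle,\tag{31}$$

and in particular $\|v_n-u^*\|\le\|u_n-u^*\|$. Put $t_n=\lambda_n(1-\|B\|)$. Then $\|I-\lambda_nA\|\le1-t_n$, and

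$$u_{n+1}-u^*=(I-\lambda_nA)(v_n-u^*)+\lambda_n(b-Au^*).\tag{32}$$

By induction, $d(u_n,F)\le\|u_n-u^*\|\le D$. By Theorem 1(c), the expected cost of $v_n$ is at most $CQ(\Lambda D/\varepsilon_n)$. Since $\Lambda D/\varepsilon_0\ge1$, summing geometric series proves the last assertion.

Substituting (32) into (31), with $n+1$ in place of $n$, and using $2st\le s^2+t^2$,

$$\|v_{n+1}-u^*\|^2\le(1-t_n)\|v_n-u^*\|^2+2\lambda_n\langle b-Au^*,v_{n+1}-u^*\rangle.\tag{33}$$

As after (29), the inner product has nonpositive upper limit. We use the following lemma from [18]. If $0\le d_{n+1}\le(1-t_n)d_n+t_nc_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, and $\limsup c_n\le0$, then $d_n\to0$. It gives $v_n\to u^*$, and the statement about $\{u_n\}$ follows from (32). □

We will now show how far these counts can be lowered. An *algorithm* chooses pairs $(i,z)$ one after another and receives the values $T_iz$. Its choices are Borel functions of the earlier answers and of a random seed. It *solves* a class of families if, for each family in the class, it stops with probability one and outputs a point $x$ with $r(x)\le\varepsilon$. Its *cost* is the supremum over the class of the expected number of evaluations.

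We consider families with $d(0,F)\le R$, which corresponds to $A=I$ and $b=0$ in (4). The constructions are chains in the manner of [12]. Part (a) below adapts the lower bound of [4], part (b) uses a variant of the shift in [13], and part (d) follows the idea of [17].

**Theorem 3.** *There are absolute constants $c_0,\rho_0>0$ with the following property. Let $\mathcal H$ be separable and infinite-dimensional, let $N\ge6$, and let $\rho=R/\varepsilon\ge\rho_0$. Consider only families with $d(0,F)\le R$.*

(a) *An algorithm which solves all families of metric projections has cost at least $c_0N\rho^{2/3}$.*

(b) *An algorithm which solves all nonexpansive families evaluates $T_1$ at least $c_0\rho^2$ times in expectation on one of them. If it evaluates all the mappings equally often, as (3) does, its cost is at least $c_0N\rho^2$.*

(c) *An algorithm which solves all families of $3$-Lipschitz maps satisfying $\|T_ix-p\|\le\|x-p\|$ for $x\in\mathcal H$ and $p\in F$ has cost at least $c_0N\rho^2$.*

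(d) *A deterministic algorithm which solves all families of metric projections has cost at least $c_0N\rho$.*

*Proof.* Fix an orthonormal sequence $e_0,f_1,f_2,\dots$. For (a)–(c), distinct vectors $e_1,\dots,e_n$ will be chosen among the $f_l$. Write $x_k=\langle x,e_k\rangle$. The families have the form

$$T_ix=T_i^0x+\sum_{k:\,i_k=i}h_k(x),\tag{34}$$

with fixed maps $T_i^0$ and labels $i_1,\dots,i_n\in\{1,\dots,N\}$. The map $h_k$ will involve only $e_0,\dots,e_k$. There will also be a number $\zeta>0$ such that

$$h_k(x)=0\quad\text{if }k\ge2\text{ and }|x_{k-1}|,|x_k|\le\zeta,\tag{35}$$

$$r(x)\le\varepsilon\ \Longrightarrow\ x_{n-1}>\zeta.\tag{36}$$

We take $\rho_0$ so large that $n\ge20$ in each case. In (a) and (c), let $T_i^0=I$, and let the labels be independent, with $i_k$ uniformly distributed over the indices having the parity of $k$. There are at least $N/3$ such indices.

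For (a), take $n=\lfloor(\rho/4)^{2/3}\rfloor$, $\zeta=\varepsilon/2$, and $h_k=P_{C_k}-I$, where

$$C_1=\{x:x_1\ge4n\varepsilon\},\qquad C_k=\{x:x_k\ge x_{k-1}-\varepsilon\}\quad(k\ge2).\tag{37}$$

Half-spaces whose indices have the same parity have orthogonal normals. Hence $T_i$ is the projection onto the intersection of those labeled $i$, and $\|x-T_ix\|^2$ is the sum of the squared distances to them. The point $4n\varepsilon(e_1+\dots+e_n)$ lies in $F$ and has norm at most $R$. If $r(x)\le\varepsilon$, then $x_k\ge(4n-3k)\varepsilon$ by induction, which gives (36).

For (b), take $n=\lfloor\rho^2/16\rfloor$, $\zeta=\varepsilon/(n-1)$, and all labels equal to $1$. Let $T_1^0x=3\varepsilon e_0$ and

$$h_1(x)=4\varepsilon e_1,\qquad h_k(x)=(x_{k-1}-\zeta)_+e_k\quad(1<k<n),\qquad h_n(x)=-(x_{n-1}-\zeta)_+e_0.\tag{38}$$

Let $T_2$ be the projection onto $e_0^\perp$, and let $T_i=I$ for $i>2$. These maps are nonexpansive. They all fix $\sum_{k=1}^{n-1}(4\varepsilon-(k-1)\zeta)e_k$, whose norm is at most $R$. If $x_{n-1}\le\zeta$, then $r(x)\ge\max\{|x_0-3\varepsilon|,|x_0|\}>\varepsilon$, so (36) holds. In this case we count only evaluations of $T_1$, since the other maps are fixed in advance.

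For (c), take $n=\lfloor\rho^2/16\rfloor$, $\zeta=\varepsilon$, and

$$h_1(x)=(4\varepsilon-x_1)_+e_1,\qquad h_k(x)=\min\{(x_{k-1}-\varepsilon)_+,(4\varepsilon-x_k)_+\}e_k\quad(k\ge2).\tag{39}$$

Each $T_i$ is $(1+\sqrt2)$-Lipschitz, and $F=\{x:x_1,\dots,x_n\ge4\varepsilon\}$, so $d(0,F)\le R$. The maps only raise coordinates toward $4\varepsilon$, so they increase no distance to a point of $F$. If $r(x)\le\varepsilon$, then $x_k\ge3\varepsilon$ for $1\le k\le n$ by induction, and again (36) holds.

In each of these three cases, (35) is immediate. Consider the following simulated run, which is interrupted if it asks for more than $q$ counted evaluations. A counter $\kappa$ starts at $0$. When $(i,z)$ is requested, first raise $\kappa$ by one if $\kappa<n$ and $i=i_{\kappa+1}$. Then answer by (34), with the sum restricted to $k\le\kappa$.

Consider the points proposed while $\kappa<k$, either in counted requests or as output. They are at most $q+1$ random vectors which do not depend on $e_k,\dots,e_n$. Their inner products with $f_l$ tend to zero almost surely as $l\to\infty$. We may therefore choose $e_1,\dots,e_n$ successively so that, for each $k$, all these points satisfy $|z_k|\le\zeta$ with probability at least $1-1/(4n)$.

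With probability at least $3/4$, this holds for every $k$. On that event, (35) shows that all simulated answers are the true ones. By (36), the true run can then stop correctly within $q$ evaluations only if the counter reaches $n-1$. For $q=n-2$ this is impossible, and (b) follows.

For (a) and (c), take $q=\lfloor nN/100\rfloor$. Call a value $k<n$ *slow* if the counter reaches $k$ and is not raised during the next $\lfloor N/6\rfloor$ evaluations, possibly because the run ends. Until $i_{k+1}$ is hit, the requests made at level $k$ are independent of it. Hence each value $k<n$ which is reached is slow with conditional probability at least $1/2$. There are at most $6q/N+1$ slow values. Thus the final value of the counter satisfies

$$\mathbb P(\kappa\ge n-1)\le\frac{\mathbb E\kappa}{n-1}\le\frac{12q/N+2}{n-1}\le\frac14.\tag{40}$$

The true run therefore uses more than $q$ evaluations with probability at least $1/2$. For some fixed choice of labels, its expected cost is at least $q/2$. This proves (a) and (c).

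For (d), take $n=\lfloor\rho/4\rfloor$ and

$$C_1=\{x:x_1\ge4\sqrt n\,\varepsilon\},\qquad C_k=\{x:x_k\ge x_{k-1}\}\quad(2\le k\le n).\tag{41}$$

These sets have a common point of norm $4n\varepsilon\le R$. Let $T_i$ be the projection onto the intersection of the $C_k$ with $i\in I_k$, where the vectors $e_k$ and the sets $I_k$ are chosen during the run.

Divide the first $n\lfloor N/6\rfloor$ evaluations into $n$ equal blocks, which are left incomplete if the algorithm stops. In block $k$, answer using only $C_1,\dots,C_{k-1}$. At its end, choose a unit vector $e_k$ orthogonal to its predecessors and to all points proposed so far, including any output. Let $I_k$ consist of the indices with the parity of $k$ which were not requested in block $k$. Then $|I_k|\ge N/6$.

A request $(i,z)$ in block $k$ has $i\notin I_k$ and $z\in C_l$ for every $l>k$, so all answers are correct. If the algorithm stopped within these blocks, its output would have $x_n=0$. This would force $\sum_kd(x,C_k)\ge4\sqrt n\,\varepsilon/\sqrt2$, and hence

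$$Nr(x)^2\ge\sum_k|I_k|\,d(x,C_k)^2\ge\frac N6\cdot8\varepsilon^2>N\varepsilon^2,\tag{42}$$

a contradiction. This proves (d). □

Theorems 1 and 3(a) show that, for fixed $c>8/3$, large $\rho$, and $N\ge\rho^c$, the optimal expected number of evaluations for nonexpansive families has order exactly $N\rho^{2/3}$. By (d), this order cannot be attained without randomization. By (c), the bound $N\rho^2$ cannot be improved using only Lipschitz continuity and the inequality $\|T_ix-p\|\le\|x-p\|$ for $p\in F$.

For smaller $N$ we have not determined the optimal dependence on $N$. The cost lies between a constant multiple of $N\rho^{2/3}+\rho^2$ and the bound (10). Our estimates count evaluations of the mappings only, and the scheme stores one vector for each mapping.
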